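# Conditional Pooled Inverse Optimization: Learning the Whole Objective from Logarithmically Many Noisy Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker faces the same convex problem many times and makes feasible but imperfect choices. We ask how many choices must be recorded before an observer can reconstruct the objective and decide better. Under logit noise, the decision-maker's mean optimality gap in $n$ variables is at most $n$, in units of the noise level. We prove that $\Theta(\varepsilon^{-2}\log(n/\delta))$ observations are necessary and sufficient to reach a gap of $\varepsilon n$ with probability $1-\delta$. The upper bound holds for every convex body and every cost vector, with a universal constant and no sparsity, margin, or conditioning assumption. The same sample estimates the gaps of all feasible decisions at once. General guarantees for likelihood methods need a sample at least as large as the dimension. The estimator uses only the centroid of the data. For linear programs it is a nonnegative combination of the constraint normals and can be approximated in randomized polynomial time. The main step shows that its error is dominated in convex order by a Gaussian vector, up to a remainder that is exponentially small in the sample size.

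## 1. Introduction

Inverse optimization estimates an objective from decisions (Ahuja and Orlin 2001). The estimate is usually optimized afterward to produce a recommendation. When the recorded decisions contain mistakes, the practical question is whether that recommendation can improve on them, and how long the record must be.

Ahmadi, Ganjkhanloo, and Ghobadi (2026) study the case in which every record comes from one forward instance. Their pooled inverse optimization (PIO) reduces the sample to its centroid under squared loss. When zero-mean noise is added to an optimal vertex, PIO with rounding recovers that vertex, and the cost vector is determined only up to a full-dimensional cone. They point out that such noise must produce infeasible observations, and they leave open the case of decisions that are always feasible.

We settle the sample complexity of that case under the logit model, in which a decision is chosen with density proportional to the exponential of minus its cost. Mistakes now carry information about the objective, because cheap ones are more frequent than expensive ones. Although the cost vector has $n$ unrestricted coordinates, of order $\varepsilon^{-2}\log n$ observations give a decision with optimality gap at most $\varepsilon n$ (Theorem 2). The decision-maker's own mean gap can be of order $n$. No method achieves this guarantee with fewer observations, up to a constant factor (Theorem 3).

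Our estimator also pools the data. It measures the set of all samples that share the observed centroid and takes the logarithmic gradient of this volume. We call it *conditional PIO* (CPIO). The formula is the classical unbiased estimator of a natural parameter (see Hudson 1978). What is new is its accuracy when the sample is exponentially smaller than the dimension.

### 1.1 Contributions

**1. The sample complexity of learning from feasible noise.** We give upper and lower bounds that match in the dimension, the accuracy, and the confidence level (Theorems 2 and 3). The upper bound controls the estimated objective on the whole feasible set and is independent of the shape of that set and the number of its constraints.

**2. A finite-sample Gaussian bound.** Up to an exponentially small remainder, the error of CPIO is dominated by a Gaussian vector for every convex loss (Theorem 1). The proof does not expand the likelihood around the true parameter.

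**3. A polynomial-time method for linear programs.** CPIO pairs the centroid with a dual feasible vector whose duality gap is known exactly (Proposition 2). A blocked version keeps the optimal rate and uses subproblems whose size is logarithmic in the number of observations (Theorem 4).

### 1.2 Relevant Literature

Aswani et al. (2018) prove consistency for noisy inverse optimization under an identifiability condition, and Chan et al. (2026) prove posterior consistency when the instances vary enough. Chan et al. (2019) and Babier et al. (2021) fit a linear program to suboptimal decisions on one instance by minimizing a loss. Fatemi et al. (2026) treat exact decisions on random instances, and Kitaoka (2026) learns weights whose solutions dominate the recorded ones componentwise. The sample sizes in the last two papers grow at least linearly with the number of weights.

The logit model is standard in continuous choice (Ben-Akiva et al. 1985) and in inverse reinforcement learning (Ziebart et al. 2008). It is an exponential family. Without sparsity, general analyses of maximum likelihood require a sample size $K$ at least of order $n$ and give an error of order $\sqrt{n/K}$ in the Fisher norm (Portnoy 1988, Kakade et al. 2010, Ostrovskii and Bach 2021). We know of no earlier decision guarantee for general convex bodies and costs with $K=o(n)$.

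The error of CPIO is the score of a sum of independent vectors. Artstein et al. (2004) and Johnson and Barron (2004) study such scores in mean square. Nourdin et al. (2014), Courtade et al. (2019), and Fathi (2019) develop the related integration-by-parts formulas known as Stein kernels. A recent preprint (arXiv:2612.43060) compares a sum of logarithmically many log-concave vectors with a Gaussian vector. We need such a comparison for the score, which is a nonlinear function of the sum. We obtain it from Gaussian conditioning, as in Eldan (2013), the contraction theorem of Caffarelli (2000), and a clipped matrix recursion. The recursion resembles the randomized Kaczmarz method (Strohmer and Vershynin 2009), and its analysis uses a trace potential in the manner of Ahlswede and Winter (2002).

The factor $\log n$ comes from a mean-width estimate. Bizeul (2026) and Paouris and Pathak (2026) proved the sharp estimates of this kind, improving on Milman (2015). Lemma EC.3 is a version for the coordinates we need, and we claim no new mean-width bound. Its proof adapts the martingale comparison of Eldan and Lehec (2014) and Bizeul and Klartag (2025), and it shares a divergence-theorem step with Bizeul (2026). Our coordinates play the role that the position of Bobkov (2011) plays for Paouris and Pathak.

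## 2. Setting: Feasible Noise and Identified Objectives

### 2.1 Forward Problem and Noise Model

Let $\Omega\subset\mathbb R^n$ be a known convex body, that is, a compact convex set with nonempty interior. The forward problem is

$$
\mathrm{FO}(\theta):\qquad \min_{x\in\Omega}\ f(x,\theta):=f_0(x)+\theta^\top x ,
$$

where $f_0$ is known, convex, and continuously differentiable on $\mathbb R^n$. The *gap* of a decision $z\in\Omega$ is

$$
\Delta_\theta(z):=f(z,\theta)-\min_{x\in\Omega}f(x,\theta).
$$

In the *linear case*, $f_0=0$ and $\Omega=\{x:Ax\ge b\}$, where $A$ has rows $a_1^\top,\dots,a_m^\top$ and no constraint is redundant.

**Assumption 1.** For an unknown $\theta_0\in\mathbb R^n$, the observations $x^1,\dots,x^K$ are independent with density $p(x)\propto e^{-f(x,\theta_0)}\mathbf 1_\Omega(x)$.

We write $\Delta:=\Delta_{\theta_0}$, let $z_0$ be any optimal solution of $\mathrm{FO}(\theta_0)$, and let $\bar x$ be the centroid of the data. Assumption 1 measures cost in units of the noise level. In the linear case this level need not be known: a cost $c$ at noise level $T$ corresponds to $\theta_0=c/T$.

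The mean gap satisfies $\mathbb E\Delta(x^k)\le n$ (Kalai and Vempala 2006; see also Lemma EC.1), so $n$ is the natural scale for gaps. For example, take $\Omega=[0,1]^n$, $f_0=0$, and $\theta_0=\mathbf 1$. The mean gap is $\mu n$, where $\mu=(e-2)/(e-1)\approx0.42$. The centroid converges to $\mu\mathbf 1$, and squared-loss PIO moves it to the nearest facet. The gap of that decision converges to $\mu(n-1)$.

### 2.2 Feasible Noise Identifies the Cost Vector

The direction of the cost vector is identified whenever cheaper decisions are more likely, even outside the logit model. Let $i(x)$ index the constraint hyperplane nearest to $x\in\Omega$. Its normal is the single-observation estimate of Chan et al. (2019).

**Proposition 1 (Identification under monotone noise).** *In the linear case, let $X$ have density $g(\theta_0^\top x)\mathbf 1_\Omega(x)$, where $g\ge 0$ is nonincreasing and $X$ is not uniform on $\Omega$. Then*

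$$
\mathbb E\big[a_{i(X)}/\|a_{i(X)}\|_2\big]=c\,\theta_0\qquad\text{for some }c>0 .
$$

Averaging the nearest unit normals is therefore consistent for the direction of $\theta_0$. This average is of little use when $K\ll n$, since on a cube it has at most $K$ nonzero coordinates.

## 3. Conditional Pooled Inverse Optimization

Assumption 1 is in force from now on. All proofs appear in the electronic companion.

### 3.1 Formulation

For $K\ge3$, let $Z_K$ be the $K$-fold convolution of $e^{-f_0}\mathbf 1_\Omega$. CPIO returns

$$
\hat\theta:=(\nabla\log Z_K)(K\bar x),\qquad \hat z\in\arg\min_{z\in\Omega}f(z,\hat\theta). \tag{1}
$$

There is no tuning parameter. In the linear case, $Z_K(K\bar x)$ is the volume of the polytope of samples with centroid $\bar x$,

$$
P:=\Big\{(y^1,\dots,y^{K-1})\in\Omega^{K-1}:\ K\bar x-\sum_{k<K}y^k\in\Omega\Big\}.
$$

Let $P_i:=\{y\in P:a_i^\top y^1=b_i\}$, with volume taken in dimension $n(K-1)-1$, and set

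$$
\hat\lambda_i:=\frac{\operatorname{vol}(P_i)}{\|a_i\|_2\operatorname{vol}(P)} . \tag{2}
$$

**Proposition 2 (Structure of CPIO).**

*(i) The estimate $\hat\theta$ is defined almost surely, and $\mathbb E\hat\theta=\theta_0$.*

*(ii) In the linear case, almost surely,*

$$
\hat\theta=A^\top\hat\lambda,\qquad \hat\lambda\ge0,\qquad \hat\lambda^\top(A\bar x-b)=n(1-1/K).
$$

CPIO thus keeps the stationarity and dual feasibility conditions of PIO and replaces complementarity by a fixed duality gap.

### 3.2 What CPIO Returns: A Cost Vector with Gaussian-Dominated Error

We measure an error in the cost vector by how much it distorts comparisons between reasonable decisions. Define

$$
B:=\{z\in\Omega:\Delta(z)\le n\},\qquad \|u\|_*:=\max_{z,z'\in B}u^\top(z-z').
$$

The set $B$ is a convex body, so $\|\cdot\|_*$ is a norm. It depends on $\theta_0$ and is used only in the analysis. We write $G$ for a standard Gaussian vector in $\mathbb R^n$. The relation $\xi\le_{\rm cx}\xi'$ means that $\mathbb E\psi(\xi)\le\mathbb E\psi(\xi')$ for every convex $\psi:\mathbb R^n\to\mathbb R$.

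**Theorem 1 (Gaussian domination).** *There is a positive definite matrix $\Gamma$, depending only on $\Omega$, $f_0$, and $\theta_0$, with the following properties.*

*(i) For every $K\ge3$, we have $\theta_0-\hat\theta=\xi+\omega$, where $\xi$ and $\omega$ are functions of $\bar x$ that satisfy*

$$
\xi\le_{\rm cx}\frac{8}{\sqrt{K-1}}\,\Gamma^{-1/2}G,\qquad \mathbb E\|\omega\|_*\le200\,n^{7/2}e^{-(K-1)/96}.
$$

*(ii) The set $\Gamma^{-1/2}B$ has Euclidean diameter at most $20n$, and*

$$
\mathbb E\|\Gamma^{-1/2}G\|_*\le128\,n\sqrt{\lceil\log_2(2n)\rceil}.
$$

The proof writes each observation as a random contraction of a Gaussian vector. In suitable coordinates, the derivatives $W_k$ of these contractions satisfy $0\preceq W_k\preceq I$ and $\mathbb EW_k\succeq I/2$. We then choose matrices $U_k$ of norm $O(1/K)$, each depending only on earlier observations, for which $\sum_kW_kU_k$ is exponentially close to $I$. A shift of the sum can thus be produced by small shifts of the underlying Gaussian vectors, and integration by parts gives (i).

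### 3.3 Statistical Guarantees

**Theorem 2 (Logarithmically many observations suffice).** *There is a universal constant $C$ such that the following holds for all $n$, $\Omega$, $f_0$, and $\theta_0$. If $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and*

$$
K\ge C\,\varepsilon^{-2}\log(n/\delta),
$$

*then with probability at least $1-\delta$,*

*(i) $|\Delta_{\hat\theta}(z)-\Delta(z)|\le\varepsilon\,(n+\Delta(z))$ for every $z\in\Omega$, and*

*(ii) every optimal solution $\hat z$ of $\mathrm{FO}(\hat\theta)$ satisfies $\Delta(\hat z)\le\varepsilon n$.*

When the decision-maker's mean gap is of order $n$, part (ii) reduces it by a factor of order $\sqrt{K/\log n}$. This happens long before $\hat\theta$ is accurate in the usual statistical sense. By the Cramér–Rao inequality, its mean squared error in the Fisher norm is at least $n/K$.

**Corollary 1 (Exact recovery of the vertex).** *In the linear case, suppose that $z_0$ is a vertex and every other vertex has gap at least $\kappa>0$. If $K\ge4C\max\{1,n^2/\kappa^2\}\log(n/\delta)$, then with probability at least $1-\delta$, $z_0$ is the unique optimal solution of $\mathrm{FO}(\hat\theta)$.*

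**Theorem 3 (Matching lower bound).** *Let $n\ge2$, $\varepsilon\in(0,1/12]$, and $\delta\in(0,1/4]$. Take $f_0=0$ and $\Omega=\{x\ge0:\mathbf 1^\top x\le n\}$. Suppose that a possibly randomized rule maps $K$ observations to a decision $\tilde z\in\Omega$ with $\mathbb P(\Delta(\tilde z)\le\varepsilon n)\ge1-\delta$ for every $\theta_0$. Then*

$$
K\ge\frac{\log(n/\delta)}{2304\,\varepsilon^2}.
$$

Taking the product of this simplex with a unit cube that has known unit costs changes only the constants. The lower bound therefore also holds for decision-makers whose mean gap is of order $n$.

**Remark 1.** Both convexity and the common instance are needed in Theorem 2.

(a) Consider logit choice on the finite set $(\{0,1\}^{n-2}\times\{0\}^2)\cup\{e_{n-1},e_n\}$, with $\theta_0=-(n/4)e_j$ and $j\in\{n-1,n\}$. An observation equals $e_{n-1}$ or $e_n$ with probability at most $8(e^{1/4}/2)^n$. Conditional on avoiding these two points, its law does not depend on $j$. A gap below $n/4$ therefore requires exponentially many observations.

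(b) Let $\theta_0\in\{\pm1\}^n$, and let instance $j$ be a box with $|x_j|\le n$ and all other sides arbitrarily short. A gap below $n$ on this instance requires the sign of $\theta_{0,j}$, about which the other instances carry arbitrarily little information. Succeeding on a uniformly random new instance takes of order $n$ observations.

### 3.4 Blocked CPIO: Size and Running Time

The dimension of $P$ grows linearly in $K$. Splitting the sample avoids this growth without changing the rate.

**Theorem 4 (Blocks and approximate volumes).** *There is a universal constant $C'$ such that the following holds in the linear case. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Split $K=JL$ observations into $J$ blocks of size $L$, where*

$$
L\ge C'\log(nJ/\delta),\qquad K\ge C'\varepsilon^{-2}\log(n/\delta).
$$

*Let $\tilde\lambda^j$ approximate the multipliers (2) of block $j$ with relative error at most $\varepsilon/32$ in each coordinate. Then the conclusions of Theorem 2 hold for*

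$$
\tilde\theta:=\frac1J\sum_{j=1}^JA^\top\tilde\lambda^j .
$$

*Each block requires at most $m+1$ volume approximations, for polytopes with fewer than $nL$ variables and at most $mL$ inequalities. On rational input, a randomized algorithm computes all the $\tilde\lambda^j$, with failure probability at most $\delta$, in time polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$.*

## 4. Conclusion

Repeated logit choices on one convex instance determine the objective, at the scale of Theorem 2, after $\Theta(\varepsilon^{-2}\log(n/\delta))$ observations. The centroid is all that must be stored, and for linear programs the optimal rate is attained in randomized polynomial time.

The result has four limitations. First, the logarithmic rate uses independent logit choices with a common noise level. For general monotone noise we prove only identification. Second, accuracy is measured against $n$, so a decision-maker whose mean gap is much smaller calls for a correspondingly smaller $\varepsilon$. Third, the unknown part of the objective is linear in the decision. Fourth, the constants are large, volume approximation is slow in practice, and we report no experiments. Whether maximum likelihood or a single small convex program attains the same rate is open.

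# Electronic Companion

## EC.1 Proofs

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The following standard results are used.

- **(F1)** A convex body $B\subset\mathbb R^n$ with centroid $c$ satisfies $-(B-c)\subseteq n(B-c)$ (Schneider 2014, Section 2.3).
- **(F2)** A convolution of log-concave densities is log-concave (Prékopa 1973).
- **(F3)** Suppose that a compactly supported probability measure has a log-concave density with respect to the standard Gaussian measure. Then the almost everywhere unique gradient of a convex function that transports the Gaussian measure to it has a 1-Lipschitz version (Caffarelli 2000; Fathi et al. 2020).
- **(F4)** If $\psi:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then $\mathbb E[G\psi(G)]=\mathbb E\nabla\psi(G)$, $\operatorname{Var}\psi(G)\le\mathbb E|\nabla\psi(G)|^2$, and $\mathbb Ee^{t\psi(G)}\le\exp(t\,\mathbb E\psi(G)+t^2\ell^2/2)$ (Boucheron et al. 2013).
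- **(F5)** Symmetric matrices satisfy the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ (Bhatia 1997).
- **(F6)** The volume of a full-dimensional rational polytope can be approximated to relative error $\gamma$, with failure probability $\delta$, in time polynomial in the input length, $1/\gamma$, and $\log(1/\delta)$ (Dyer et al. 1991).

**Proof of Proposition 1.** This is the average-derivative argument of Stoker (1986), with the boundary-distance weight of Liu et al. (2022). Since $X$ is not uniform, $\theta_0\ne0$. Let $d(x)$ be the distance from $x$ to the complement of $\Omega$. This function is Lipschitz and vanishes outside $\Omega$. Almost everywhere in $\Omega$, its gradient is $a_{i(x)}/|a_{i(x)}|$.

For $s>0$, the set $\{x:g(\theta_0^\top x)>s\}$ agrees up to a null set with $\{x:\theta_0^\top x\le t_s\}$ for some $t_s\in[-\infty,\infty]$. By Fubini's theorem and the divergence theorem,

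$$
\mathbb E\nabla d(X)=\int_0^\infty\!\!\int_{\theta_0^\top x\le t_s}\nabla d(x)\,dx\,ds=\frac{\theta_0}{|\theta_0|}\int_0^\infty\!\!\int_{\theta_0^\top x=t_s}d(x)\,d\sigma(x)\,ds ,
$$

where $\sigma$ is surface measure. The inner integral is positive whenever the hyperplane meets the interior of $\Omega$. This happens for a set of $s$ of positive measure, because otherwise the density would be constant almost everywhere on $\Omega$. ∎

**Proof of Proposition 2.** (i) The function $Z_1=e^{-f_0}\mathbf 1_\Omega$ is bounded, and its distributional gradient is a finite measure. Hence $Z_K$ is Lipschitz for $K\ge2$ and continuously differentiable for $K\ge3$. It is positive exactly on the interior of $K\Omega$, which contains $S:=K\bar x$ almost surely.

The density $p_S$ of $S$ is proportional to $e^{-\theta_0^\top s}Z_K(s)$, so $-\nabla\log p_S(S)=\theta_0-\hat\theta$. This density is continuously differentiable with compact support, and its gradient vanishes wherever it does. Integration by parts gives

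$$
\mathbb E\nabla\varphi(S)=\mathbb E\big[\varphi(S)(\theta_0-\hat\theta)\big]\qquad\text{for all }\varphi\in C^1(\mathbb R^n). \tag{EC.1}
$$

Taking $\varphi=1$ proves unbiasedness.

(ii) Let $F_i$ be the $i$th facet of $\Omega$. Differentiate $Z_K(s)=\int_\Omega Z_{K-1}(s-x)\,dx$ and apply the divergence theorem:

$$
\nabla Z_K(S)=\sum_i\frac{a_i}{|a_i|}\int_{F_i}Z_{K-1}(S-x)\,d\sigma(x)=\sum_i\frac{a_i}{|a_i|}\operatorname{vol}(P_i).
$$

Thus $\hat\theta=A^\top\hat\lambda$, and clearly $\hat\lambda\ge0$.

For the last identity, put $y^K:=S-\sum_{k<K}y^k$. As $K\ge3$, the $Km$ inequalities $a_i^\top y^k\ge b_i$ define distinct half-spaces. The pyramids over the corresponding faces, with apex at the interior point $(\bar x,\dots,\bar x)$, therefore tile $P$ up to null sets. Permuting $y^1,\dots,y^K$ is a volume-preserving affine symmetry of $P$ that fixes the apex. So the $K$ pyramids belonging to constraint $i$ have equal volumes, and

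$$
\operatorname{vol}(P)=K\sum_i\frac{a_i^\top\bar x-b_i}{|a_i|}\cdot\frac{\operatorname{vol}(P_i)}{n(K-1)} .
$$

Dividing by $\operatorname{vol}(P)$ gives the identity. ∎

Five lemmas prepare the proof of Theorem 1. From here on, $X$ has density $p$, and

$$
h(u):=\max_{z\in B}u^\top(z-z_0).
$$

The function $h$ is nonnegative and sublinear, and $\|u\|_*=h(u)+h(-u)$. For $z\in\Omega$, convexity of $\Delta$ places the point $z_0+n(z-z_0)/\max\{n,\Delta(z)\}$ in $B$. Consequently,

$$
|u^\top(z-z_0)|\le\|u\|_*\max\{1,\Delta(z)/n\}. \tag{EC.2}
$$

Let $\pi$ be the measure equal to $p\,dx$ in the interior of $\Omega$ and to $p\,d\sigma$ on its boundary. Let $v(x)$ equal $\nabla\Delta(x)$ in the interior and the outer unit normal on the boundary. The divergence theorem gives

$$
\mathbb E\nabla\varphi(X)=\int\varphi\,v\,d\pi\qquad\text{for all }\varphi\in C^1(\mathbb R^n). \tag{EC.3}
$$

**Lemma EC.1 (Bounds for one observation).** *We have $\mathbb E\Delta(X)\le n$ and $\mathbb E\Delta(X)^2\le n(n+1)$. Moreover,*

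$$
\int h(v)\,d\pi\le2n,\qquad \int\|v\|_*\,d\pi\le2n(n+1).
$$

**Proof.** By (EC.3), $\int v\,d\pi=0$ and $\int v^\top(x-z_0)\,d\pi=n$. By convexity, $v^\top(x-z_0)$ is at least $\Delta(x)$ in the interior and is nonnegative on the boundary. Hence

$$
\mathbb E\Delta(X)\le\mathbb E[\nabla\Delta(X)^\top(X-z_0)]\le n .
$$

Applying (EC.3) to the coordinates of $\Delta(x)(x-z_0)$ gives

$$
\mathbb E\Delta(X)^2\le\int\Delta\,v^\top(x-z_0)\,d\pi=\mathbb E\big[n\Delta(X)+\nabla\Delta(X)^\top(X-z_0)\big]\le n^2+n .
$$

For $z\in B$, we have $v^\top(z-x)\le\Delta(z)-\Delta(x)\le n$ in the interior and $v^\top(z-x)\le0$ on the boundary. Therefore

$$
h(v(x))\le v(x)^\top(x-z_0)+n\,\mathbf 1_{\operatorname{int}\Omega}(x),
$$

and the right side integrates to $2n$.

Finally, let $c$ be the centroid of $B$. By (F1), $B-B\subseteq(n+1)(B-c)$, so $\|v\|_*\le(n+1)\big(h(v)-v^\top(c-z_0)\big)$. The linear term integrates to zero. ∎

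An invertible change of variables $x\mapsto Tx$ sends $\theta_0$ to $T^{-\top}\theta_0$, $\hat\theta$ to $T^{-\top}\hat\theta$, and $B$ to $TB$. It preserves all gaps and the value of $\|\hat\theta-\theta_0\|_*$. We are therefore free to choose coordinates.

**Lemma EC.2 (Balanced coordinates).** *There is a matrix $\Gamma\succ0$ such that the following holds after the change of variables $x\mapsto\Gamma^{-1/2}x$. Let $Y=X+G$, with $G$ independent of $X$. Let $q$ be the density of $Y$, and put $\rho:=-\nabla\log q$. Then*

$$
0\preceq D\rho\preceq I,\qquad \mathbb E[\rho(Y)\rho(Y)^\top]=\mathbb ED\rho(Y)=\mathbb E\operatorname{Cov}(X\mid Y)=\tfrac12I .
$$

*In these coordinates, $\int|v|\,d\pi\le10n^2$.*

**Proof.** In the original coordinates, let $q_\Gamma$ be the density of $X+\Gamma^{1/2}G$. Define

$$
\mathcal E(\Gamma):=-\int q_\Gamma\log q_\Gamma-\tfrac14\log\det\Gamma .
$$

We first show that $\mathcal E$ has a minimizer. Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $\Gamma$, and suppose that $d$ of them are at least $1$. Convolve $p$ with the Gaussian components in those $d$ eigendirections. The resulting density is at most

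$$
(\sup p)\,(\operatorname{diam}\Omega)^d\prod_{\gamma_i\ge1}(2\pi\gamma_i)^{-1/2}.
$$

Convolving with the remaining components cannot increase the supremum. Entropy is at least minus the logarithm of the supremum, so

$$
\mathcal E(\Gamma)\ge\tfrac14\sum_i|\log\gamma_i|-c_0,
$$

with $c_0$ independent of $\Gamma$. The continuous function $\mathcal E$ therefore attains its minimum at some $\Gamma\succ0$.

For symmetric $M$, the heat equation reads $\partial_tq_{\Gamma+tM}=\frac12\operatorname{tr}(MD^2q_{\Gamma+tM})$. Since $X$ is bounded, we may differentiate under the integral and integrate by parts. The derivative of the entropy in direction $M$ is then $\frac12\operatorname{tr}(M\mathcal I)$, where

$$
\mathcal I:=\int\frac{\nabla q_\Gamma\nabla q_\Gamma^\top}{q_\Gamma}.
$$

At the minimizer, $\mathcal I=\frac12\Gamma^{-1}$. In the new coordinates this says $\mathbb E[\rho(Y)\rho(Y)^\top]=I/2$. Another integration by parts gives $\mathbb ED\rho(Y)=I/2$.

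Direct differentiation gives

$$
\rho(y)=\mathbb E[G\mid Y=y],\qquad D\rho(y)=I-\operatorname{Cov}(X\mid Y=y).
$$

Also $D\rho\succeq0$ by (F2). This proves the matrix statements.

In particular, $\operatorname{Cov}X\succeq I/2$. By (EC.2) and Lemma EC.1,

$$
\tfrac12|u|^2\le\mathbb E\big(u^\top(X-z_0)\big)^2\le\|u\|_*^2\Big(1+\frac{n(n+1)}{n^2}\Big)\le3\|u\|_*^2 .
$$

Hence $\int|v|\,d\pi\le2\sqrt6\,n(n+1)\le10n^2$. ∎

We use balanced coordinates until the end of the proof of Theorem 1.

**Lemma EC.3 (Diameter and width).** *Let $r:=\lceil\log_2(2n)\rceil$. Then $\operatorname{diam}B\le20n$ and $\mathbb Eh(G)\le64n\sqrt r$.*

**Proof.** Let $\phi$ be the standard Gaussian density. By (EC.3), $\rho(y)q(y)=\int\phi(y-x)v(x)\,d\pi(x)$. Sublinearity of $h$ and Lemma EC.1 give

$$
\mathbb Eh(\rho(Y))\le\int h(v)\,d\pi\le2n. \tag{EC.4}
$$

*Step 1: the diameter.* Fix distinct $z,z'\in B$, and put $\chi:=\rho(Y)^\top(z-z')$. Then $h(\rho(Y))\ge\rho(Y)^\top(z'-z_0)+\chi_+$. Since $\mathbb E\rho(Y)=0$, we obtain $\mathbb E|\chi|=2\mathbb E\chi_+\le4n$.

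Lemma EC.2 gives $\mathbb E\chi^2=|z-z'|^2/2$. Since $\rho(Y)=\mathbb E[G\mid Y]$, Jensen's inequality gives $\mathbb E\chi^4\le3|z-z'|^4$. By Hölder's inequality,

$$
\mathbb E|\chi|\ge\frac{(\mathbb E\chi^2)^{3/2}}{(\mathbb E\chi^4)^{1/2}}\ge\frac{|z-z'|}{\sqrt{24}} .
$$

Thus $|z-z'|\le20n$.

*Step 2: two martingales.* Put $F(u):=\mathbb E\rho(X+u)$. Let $(\beta_s)$ be a standard Brownian motion in $\mathbb R^n$, and define

$$
M_s:=\mathbb E[F(\beta_1)\mid\beta_s],\qquad H_s:=\mathbb E[DF(\beta_1)\mid\beta_s].
$$

Then $M_0=0$, $dM_s=H_s\,d\beta_s$, $H_0=I/2$, and $0\preceq H_s\preceq I$. Jensen's inequality and (EC.4) give $\mathbb Eh(M_1)\le2n$.

Put $E_s:=H_s-I/2$. By Itô's formula and (F4), $dE_s=\sum_iQ_{i,s}\,d\beta_{i,s}$, with symmetric coefficients

$$
Q_{i,s}=(1-s)^{-1/2}\,\mathbb E_G\Big[G_i\Big(DF(\beta_s+\sqrt{1-s}\,G)-\tfrac12I\Big)\Big].
$$

The coordinates $G_i$ are orthonormal in $L^2$, and $\|DF-I/2\|_{\rm op}\le1/2$. Bessel's inequality therefore gives $\sum_i|Q_{i,s}u|^2\le|u|^2/(4(1-s))$. In particular, $\sum_iQ_{i,s}^2\preceq I/2$ for $s\le1/2$.

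*Step 3: $H_s$ stays close to $I/2$.* For symmetric $E,Q$ and nonnegative integers $a,b$ with even sum,

$$
\operatorname{tr}(E^aQE^bQ)\le\operatorname{tr}(E^{a+b}Q^2).
$$

This follows by diagonalizing $E$ and applying the weighted arithmetic–geometric mean inequality to each term. For $j\ge1$ and $s\le1/2$, Itô's formula now yields

$$
\frac{d}{ds}\mathbb E\operatorname{tr}E_s^{2j}\le\frac{j(2j-1)}2\,\mathbb E\operatorname{tr}E_s^{2j-2}.
$$

By induction, $\mathbb E\operatorname{tr}E_s^{2j}\le n(2j-1)!!\,(s/2)^j\le n(js/2)^j$.

Set $s_0:=1/(16r)$. Let $\tau$ be the minimum of $s_0$ and the first time at which $\|E_s\|_{\rm op}=1/4$. Doob's inequality for the submartingale $\operatorname{tr}E_s^{2r}$ gives

$$
\mathbb P(\tau<s_0)\le16^r\,n\,(rs_0/2)^r=n2^{-r}\le\tfrac12 .
$$

*Step 4: comparison with Brownian motion.* Let $\tilde H_s:=H_s$ for $s<\tau$ and $\tilde H_s:=I/4$ afterward. Then $\tilde H_s^2\succeq I/16$. Put $\tilde M_s:=\int_0^s\tilde H_t\,d\beta_t$ and $w:=\mathbb Eh(G)$.

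The function $\psi(s,x):=\mathbb Eh\big(x+\frac14\sqrt{s_0-s}\,G\big)$ is convex and Lipschitz in $x$, and smooth for $s<s_0$. The drift of $\psi(s,\tilde M_s)$ is

$$
\tfrac12\operatorname{tr}\big((\tilde H_s^2-I/16)D_x^2\psi\big)\ge0 .
$$

Hence $\mathbb Eh(\tilde M_{s_0})\ge\psi(0,0)=\sqrt{s_0}\,w/4$.

On the other hand, $\tilde M_{s_0}=M_\tau+\frac14(\beta_{s_0}-\beta_\tau)$. Optional stopping gives $\mathbb Eh(M_\tau)\le\mathbb Eh(M_1)\le2n$. The strong Markov property gives

$$
\mathbb Eh(\beta_{s_0}-\beta_\tau)=w\,\mathbb E\sqrt{s_0-\tau}\le\sqrt{s_0}\,w/2 .
$$

By subadditivity of $h$, $\sqrt{s_0}\,w/4\le2n+\sqrt{s_0}\,w/8$. Thus $w\le64n\sqrt r$. ∎

**Lemma EC.4 (An observation is a random contraction of a Gaussian).** *There is a continuous map $\Phi:\mathbb R^n\times\mathbb R^n\to\Omega$, 1-Lipschitz in its first argument, with the following property. Let $G'$ be standard Gaussian and independent of $Y\sim q$. Then $\Phi(G',Y)$ has density $p$. Its derivative $W$ in the first argument is almost surely symmetric and satisfies*

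$$
0\preceq W\preceq I,\qquad\mathbb EW\succeq\tfrac12I .
$$

**Proof.** The law of $X$ given $Y=y$ has density proportional to $p(x)e^{y^\top x}$ with respect to the standard Gaussian measure. This density is log-concave and compactly supported. Let $\Phi(\cdot,y)$ be the map given by (F3). Then $\Phi(G',Y)$ has density $p$.

These maps are 1-Lipschitz with values in $\Omega$. If $y_j\to y$, every locally uniform subsequential limit of $\Phi(\cdot,y_j)$ is the gradient of a convex function and transports the Gaussian measure to the law of $X$ given $Y=y$. Uniqueness and the Arzelà–Ascoli theorem then give joint continuity.

The derivative of a 1-Lipschitz gradient of a convex function exists almost everywhere, is symmetric, and lies between $0$ and $I$. By (F4), for every $u$,

$$
\mathbb E[u^\top Wu\mid Y=y]\ge\mathbb E\big[|Wu|^2\mid Y=y\big]\ge\operatorname{Var}\big(u^\top\Phi(G',y)\big)=u^\top\operatorname{Cov}(X\mid Y=y)\,u .
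$$

Average over $y$ and apply Lemma EC.2. ∎

**Lemma EC.5 (Approximating the identity by small steps).** *Let $W_1,\dots,W_N$ be independent symmetric $n\times n$ matrices with $0\preceq W_k\preceq I$ and $\mathbb EW_k\succeq I/2$. There are matrices $U_k$, each a function of $W_1,\dots,W_{k-1}$, such that*

$$
\|U_k\|_{\rm op}\le\frac8N,\qquad \mathbb E\Big\|I-\sum_{k=1}^NW_kU_k\Big\|_F^2\le n\,e^{-N/48}.
$$

**Proof.** Let $T=O_1\operatorname{diag}(\sigma_i)O_2^\top$ be a singular value decomposition. For an odd continuous function $g$, write $g[T]:=O_1\operatorname{diag}(g(\sigma_i))O_2^\top$. This matrix does not depend on the decomposition chosen. Define

$$
\widetilde T:=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad \Psi(T):=\sum_i(\cosh\sigma_i-1)=\tfrac12\operatorname{tr}e^{\widetilde T}-n .
$$

The matrix $\cosh\widetilde T$ is block diagonal, and $\sinh\widetilde T=\widetilde{\sinh[T]}$.

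Fix $T$, and let $W$ be one of the $W_k$. Put $V:=\frac16\tanh[T/2]$ and $D:=WV$, so that $\|D\|_{\rm op}\le1/6$. Apply (F5) and the inequality $e^{-t}\le1-t+t^2$, valid for $|t|\le1$. This gives

$$
\Psi(T-D)\le\Psi(T)-\operatorname{tr}\big(\sinh[T]^\top D\big)+\tfrac12\operatorname{tr}\big(\cosh(\widetilde T)\,\widetilde D^2\big). \tag{EC.5}
$$

For the linear term, the identity $\tanh(\sigma/2)\sinh\sigma=\cosh\sigma-1$ gives

$$
V\sinh[T]^\top=\tfrac16O_1\operatorname{diag}(\cosh\sigma_i-1)O_1^\top\succeq0 .
$$

Since $\mathbb EW\succeq I/2$, it follows that $\mathbb E\operatorname{tr}(\sinh[T]^\top D)\ge\Psi(T)/12$.

For the quadratic term, use $\|D\|_F\le\|V\|_F$ and $\tanh^2(\sigma/2)\le(\cosh\sigma-1)/2$:

$$
\tfrac12\operatorname{tr}\big(\cosh(\widetilde T)\widetilde D^2\big)=\tfrac12\operatorname{tr}\big((\cosh\widetilde T-I)\widetilde D^2\big)+\|D\|_F^2\le\frac{\Psi(T)}{36}+\frac{\Psi(T)}{72}=\frac{\Psi(T)}{24}.
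$$

Thus (EC.5) yields $\mathbb E\Psi(T-D)\le\frac{23}{24}\Psi(T)$.

Now put $\alpha:=N/48$ and $T_0:=\alpha I$. Define recursively

$$
U_k:=\frac1{6\alpha}\tanh[T_{k-1}/2],\qquad T_k:=T_{k-1}-\alpha W_kU_k .
$$

Then $\|U_k\|_{\rm op}\le8/N$. Since $W_k$ is independent of $T_{k-1}$, the one-step bound gives

$$
\mathbb E\Psi(T_N)\le e^{-N/24}\,n(\cosh\alpha-1)\le\tfrac12\alpha^2n\,e^{\alpha-N/24}=\tfrac12\alpha^2n\,e^{-N/48}.
$$

Finally, $\Psi(T_N)\ge\frac12\|T_N\|_F^2$ and $T_N=\alpha\big(I-\sum_kW_kU_k\big)$. ∎

**Proof of Theorem 1.** Take $\Gamma$ from Lemma EC.2 and work in balanced coordinates, where the statement is to be proved with the identity in place of $\Gamma$. Part (ii) follows from Lemma EC.3, because $\mathbb E\|G\|_*=2\mathbb Eh(G)$.

For (i), put $N:=K-1$. Let $(G^k,Y^k)$, $k\le N$, be independent copies of the pair in Lemma EC.4. Realize the first $N$ observations as $x^k=\Phi(G^k,Y^k)$, with derivatives $W_k$. Let $x^K$ be independent of these variables and have density $p$. Take $U_k$ from Lemma EC.5, and define

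$$
S':=\sum_{k\le N}x^k,\quad S:=S'+x^K,\quad \zeta:=\sum_{k\le N}U_k^\top G^k,\quad R:=I-\sum_{k\le N}W_kU_k .
$$

Set $\xi:=\mathbb E[\zeta\mid S]$ and $\omega:=\theta_0-\hat\theta-\xi$. Both are functions of $S=K\bar x$.

*The Gaussian part.* Let $U$ be a fixed matrix with $\|U\|_{\rm op}\le8/N$. Then $(8/N)G$ has the law of $U^\top G$ plus an independent centered Gaussian vector. For convex $\psi$, Jensen's inequality gives

$$
\mathbb E\psi(x+U^\top G)\le\mathbb E\psi\big(x+(8/N)G\big),
$$

and the right side is again convex in $x$. The matrix $U_k$ depends only on the first $k-1$ pairs, which are independent of $G^k$. Applying the inequality conditionally for $k=N,N-1,\dots,1$ shows that $\zeta\le_{\rm cx}8G/\sqrt N$. Conditional Jensen gives $\xi\le_{\rm cx}\zeta$.

*The remainder.* Let $\varphi\in C^1(\mathbb R^n)$. Integrate by parts in $G^k$, holding $Y^k$, the other pairs, and $x^K$ fixed. The matrix $U_k$ does not depend on $G^k$, and $S$ depends on $G^k$ only through $x^k$. By (F4),

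$$
\mathbb E\big[U_k^\top G^k\varphi(S)\big]=\mathbb E\big[(W_kU_k)^\top\nabla\varphi(S)\big].
$$

Sum over $k$ and subtract the result from (EC.1). Then apply (EC.3) to $x^K$, which is independent of $(R,S')$. This gives

$$
\mathbb E[\omega\,\varphi(S)]=\mathbb E\big[R^\top\nabla\varphi(S)\big]=\mathbb E\int\varphi(S'+x)\,R^\top v(x)\,d\pi(x).
$$

Apply this identity to the coordinates of a smooth vector field $\eta$ with $|\eta|\le1$:

$$
\mathbb E[\omega^\top\eta(S)]\le\mathbb E\|R\|_{\rm op}\int|v|\,d\pi .
$$

Because $\omega$ is an integrable function of $S$, the supremum of the left side over such fields is $\mathbb E|\omega|$. Lemmas EC.2 and EC.5 therefore give

$$
\mathbb E|\omega|\le10\,n^{5/2}e^{-N/96}.
$$

Finally, $\|\omega\|_*\le20n|\omega|$ by Lemma EC.3. ∎

**Lemma EC.6 (Tail bound).** *There is a universal constant $C_0\ge5$ such that the following holds. Let $\bar\theta$ be the average of the estimates (1) from $J\ge1$ independent blocks of size $L$. If $\delta\in(0,1/2]$ and $L\ge C_0\log(nJ/\delta)$, then with probability at least $1-\delta$,*

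$$
\|\bar\theta-\theta_0\|_*\le C_0\,n\sqrt{\frac{\log(n/\delta)}{JL}} .
$$

**Proof.** Average the decompositions from Theorem 1 to obtain $\theta_0-\bar\theta=\bar\xi+\bar\omega$. Convex order is preserved by independent sums, so

$$
\bar\xi\le_{\rm cx}\frac{8}{\sqrt{J(L-1)}}\,\Gamma^{-1/2}G .
$$

The function $u\mapsto\|\Gamma^{-1/2}u\|_*$ is $20n$-Lipschitz, and $u\mapsto e^{t\|u\|_*}$ is convex for $t\ge0$. By (F4) and Chernoff's inequality, with probability at least $1-\delta/2$,

$$
\|\bar\xi\|_*\le\frac{8}{\sqrt{J(L-1)}}\Big(128n\sqrt r+20n\sqrt{2\log(2/\delta)}\Big).
$$

Here $r=\lceil\log_2(2n)\rceil\le3\log(n/\delta)$ and $\log(2/\delta)\le2\log(n/\delta)$. By Markov's inequality,

$$
\mathbb P\Big(\|\bar\omega\|_*>\frac n{\sqrt{JL}}\Big)\le200\,n^{5/2}\sqrt{JL}\;e^{-(L-1)/96}.
$$

Since $\sqrt L\,e^{-(L-1)/192}$ is bounded, this probability is at most $\delta/2$ when $L\ge C_0\log(nJ/\delta)$ and $C_0$ is large enough. Adding the two bounds, and enlarging $C_0$ if needed, proves the lemma. ∎

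**Proof of Theorem 2.** Put $u:=\hat\theta-\theta_0$. Apply Lemma EC.6 with $J=1$ and take $C=4C_0^2$. With probability at least $1-\delta$,

$$
\|u\|_*\le\varepsilon n/2 . \tag{EC.6}
$$

The rest of the proof uses only (EC.6). By (EC.2), $|u^\top(z-z_0)|\le\frac\varepsilon2\max\{n,\Delta(z)\}$ for every $z\in\Omega$. Therefore

$$
f(z,\hat\theta)-f(z_0,\hat\theta)\ge\Delta(z)-\tfrac\varepsilon2\max\{n,\Delta(z)\}\ge-\tfrac{\varepsilon n}2 .
$$

At $z=\hat z$ the left side is nonpositive. The first inequality then forces $\Delta(\hat z)\le\varepsilon n/2$, which proves (ii).

The same display shows that $0\le\Delta_{\hat\theta}(z_0)\le\varepsilon n/2$. Part (i) follows from the identity

$$
\Delta_{\hat\theta}(z)-\Delta(z)=u^\top(z-z_0)+\Delta_{\hat\theta}(z_0).
$$

∎

**Proof of Corollary 1.** Apply Theorem 2 with $\varepsilon=\frac12\min\{1,\kappa/n\}$. Every vertex that is optimal for $\hat\theta$ has gap below $\kappa$ and so equals $z_0$. The optimal face is the convex hull of its vertices. ∎

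**Proof of Theorem 3.** Put $a:=3\varepsilon\le1/4$. Let $\mathbb P_i$ be the law of the data and the rule's randomness under $\theta_0=-ae_i$, and let $\mathbb P_0$ be the law under $\theta_0=0$.

Under $\mathbb P_i$ the gap is $a(n-z_i)$. Success is therefore the event $\mathcal S_i:=\{\tilde z_i\ge2n/3\}$. These events are disjoint, so for some $i$,

$$
p_0:=\mathbb P_0(\mathcal S_i)\le1/n,\qquad p_1:=\mathbb P_i(\mathcal S_i)\ge1-\delta .
$$

By the data-processing inequality,

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac14\log\frac{3n}{8\delta}\ge\frac18\log\frac n\delta .
$$

The last step uses $n/\delta\ge8$.

The left side equals $Ka\int_0^a\operatorname{Var}_t(X_i)\,dt$, where the variance is taken under $\theta_0=-te_i$. Under that law, $X_i$ has density proportional to $e^{tx}(n-x)^{n-1}$ on $[0,n]$. For $t\le1/4$, the logarithmic derivative of this density is at most

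$$
\frac14-\frac{n-1}n\le-\frac14 .
$$

Hence $X_i$ is stochastically dominated by an exponential variable with mean $4$, and $\operatorname{Var}_t(X_i)\le\mathbb E_tX_i^2\le32$. We conclude that $32Ka^2\ge\frac18\log(n/\delta)$, which is the stated bound. ∎

**Proof of Theorem 4.** Let $\hat\theta^j$, $\hat\lambda^j$, and $\bar x^j$ be the exact estimate, the multipliers, and the centroid of block $j$. Apply Lemma EC.6 to their average $\bar\theta$ with failure probability $\delta/2$, and to each block with failure probability $\delta/(2J)$. If $C'$ is large enough, then with probability at least $1-\delta$,

$$
\|\bar\theta-\theta_0\|_*\le\varepsilon n/4,\qquad \|\hat\theta^j-\theta_0\|_*\le n\quad\text{for all }j .
$$

On this event, Proposition 2(ii) and (EC.2) give, for every $z\in B$,

$$
\begin{aligned}
(\hat\lambda^j)^\top(Az-b)&\le n+(\hat\theta^j)^\top(z-\bar x^j)\\
&\le n+\Delta(z)-\Delta(\bar x^j)+n+\max\{n,\Delta(\bar x^j)\}\le4n .
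\end{aligned}
$$

All slacks are nonnegative. Hence, for $z,z'\in B$,

$$
\big|(\tilde\lambda^j-\hat\lambda^j)^\top A(z-z')\big|\le\frac{\varepsilon}{32}(\hat\lambda^j)^\top\big[(Az-b)+(Az'-b)\big]\le\frac{\varepsilon n}4 .
$$

Thus $\|\tilde\theta-\bar\theta\|_*\le\varepsilon n/4$. The vector $\tilde\theta-\theta_0$ satisfies (EC.6), and the proof of Theorem 2 applies.

For the running time, linear programming determines whether each $P_i$ has full dimension in its hyperplane. If it does not, then $\hat\lambda_i=0$. Otherwise, eliminate a coordinate $y^1_l$ with $a_{il}\ne0$. The result is a full-dimensional rational polytope with volume $|a_{il}|\operatorname{vol}(P_i)/|a_i|$. Apply (F6) to these polytopes and to $P$, with relative error $\varepsilon/100$ and failure probability $\delta/(J(m+1))$ each. The resulting ratios approximate (2) with relative error at most $\varepsilon/32$. ∎
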